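# The Exact Cost of Message Passing for MAP Inference with Global Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained message passing solves MAP inference with a global term exactly. Its cost is linear in the number $R$ of values of the global statistic on chains, but quadratic in $R$ on trees. We determine when a better dynamic program can avoid the square, where a dynamic program is any circuit of $\max$ and $+$ gates.

First, for every connected model of bounded degree and every bounded local statistic, message passing along a suitable contraction tree is optimal up to a polylogarithmic factor. Second, for $M$ variables, $N$ labels, treewidth $\tau$ and $P$ statistics, the optimal worst-case exponent of $M$ is exactly $P+\min\{P,\alpha\}$. Here $\alpha=\Theta(\tau\log N)$ does not depend on $P$, and $\alpha=\log_3N+o(1)$ for trees. For two statistics on a tree, the square is necessary if and only if $N\ge6$. Third, we bound the size of circuits tailored to one smooth global term through the signature of its Hessian. In particular, margin scaling with the $F_\beta$-loss has exponent exactly 3. The lower bounds need no complexity assumption.

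**Index Terms:** exact MAP inference, high order potentials, dynamic programming, tropical circuits, lower bounds.

## I. Introduction

Many tasks in structured prediction couple a tractable graphical model to a few global counts. Examples are training with non-decomposable losses and prediction under constraints on label frequencies. Bauer and Nakajima [1], extending [2], treat these tasks with one algorithm, which indexes the junction tree messages by the partial sums of the counts. With $R$ possible sums, it takes time $O(M N^{\tau+1}R)$ on a chain of cliques and $O(M N^{\tau+1}R^2)$ on a general clique tree.

For $P$ counts, $R$ is of order $M^P$, so the square is the dominant cost. It is not an obvious barrier. Kumabe, Maehara and Sin'ya [3] obtain a linear dependence on $R$ for knapsack problems on trees, at the price of a larger power of $M$. A dynamic program could also use different elimination orders for different assignments, or exploit the shape of a particular loss. This raises the question of what the best dynamic program costs.

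We answer this question in the standard model of pure dynamic programming, the $(\max,+)$ circuits [4], [5]. The model contains the message passing of [1]–[3] and all the variations just mentioned. We show that a single elimination scheme is nearly optimal for each connected model of bounded degree (Theorem 1). We then show that the worst-case cost has the exponent of
$$R\cdot\min\{R,\,M^{\alpha}\}$$
(Theorem 2), and we locate $\alpha$ closely (Theorem 3). Thus the square in [1] is necessary when there are many labels and avoidable when there are few. Finally, we treat circuits designed for one fixed global term (Theorem 4).

Section II defines the problem, and Section III states the main results. Section IV applies them to constraints and loss functions. Section V discusses related work and the scope of the circuit model, and Section VI concludes. The theorems are proved in the appendices.

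## II. Problem Setting

Let $\mathbf y\in\{0,\dots,N-1\}^M$ with $N\ge2$. Let $C_1,\dots,C_n$ be distinct nonempty scopes that cover the variables, and put
$$F(\mathbf y)=\sum_{t=1}^n f_t(\mathbf y_{C_t}),\qquad \mathbf G(\mathbf y)=\sum_{t=1}^n \mathbf g_t(\mathbf y_{C_t}).$$
Each $\mathbf g_t$ takes values in $\mathbb Z^P\cap[-T,T]^P$. A *model* consists of the scopes and the functions $\mathbf g_t$. The real table entries of the $f_t$ are the input. The *graph* of the model joins two variables if they share a scope.

We regard $N$, $P$, $T$ and the bound on the treewidth $\tau\ge1$ or on the degree as fixed. Then $n=\Theta(M)$, and $\mathbf G$ takes $R=O(M^P)$ values. The letter $c$ denotes positive constants that depend only on fixed parameters and may change from line to line. All statements concern sufficiently large $M$.

**Definition 1 (Circuit).** A circuit is a directed acyclic graph whose sources are table entries or real constants and whose other nodes are binary $\max$ or $+$ gates. Its size is the number of gates. It may depend arbitrarily on the model and must be correct for all real inputs.

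**Problem 1.** For an attainable $\mathbf l$, let $\mu(\mathbf l)=\max\{F(\mathbf y):\mathbf G(\mathbf y)=\mathbf l\}$. Compute

- (a) the table of all values $\mu(\mathbf l)$;
- (b) one prescribed entry $\mu(\mathbf l)$;
- (c) the value $\max_{\mathbf y}\,[F(\mathbf y)+\eta(\mathbf G(\mathbf y))]$ for a prescribed real function $\eta$.

The algorithm of [1] solves (a) and then scans the table to maximise its objective $H(F,\mathbf G)$.

For a set $S$ of factors, let $\mathbf G_S=\sum_{t\in S}\mathbf g_t$, and let $\rho(S)$ be the number of values of $\mathbf G_S$. The *boundary* $\partial S$ consists of the variables that occur both in $S$ and outside $S$. A variable is *interior* to $S$ if all its factors belong to $S$.

**Definition 2 (Contraction cost).** A *contraction tree* is a rooted binary tree whose leaves are the factors (a dtree in [6]). Each internal node divides the factors into three *parts*: the sets $S_1,S_2$ below its children, and the rest $S_3$. Its *separator* $X=\partial S_1\cup\partial S_2$ consists of the variables that occur in at least two parts. The contraction cost of the model is
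$$K=\min_{\text{trees}}\ \sum_{\text{internal nodes}}N^{|X|}\rho(S_1)\rho(S_2).$$

**Proposition 1.** Problem 1(a) has a circuit of size $O(K)$.

This is constrained message passing. For the set $S$ below a node, store the best partial energy for each feasible configuration of $\partial S$ and each value of $\mathbf G_S$. A node needs at most one addition and one maximum for each configuration of $X$ and each pair of partial sums. The leaves cost $O(n)$ in total, and $K\ge n-1$.

## III. Optimal Inference for Problem 1

### A. Core Idea for a Simple Tree

We first describe the argument informally. There are two natural ways to process a tree. The first merges subtrees. It keeps the separators small, but it convolves two large tables at cost about $R^2$. The second adds one factor at a time to a single table. It needs no large convolution, but it must remember the labels at the unfinished branches. A tree can force logarithmically many such labels, so this costs $M^\alpha R$ for some $\alpha>1$.

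An arbitrary circuit faces the same choice. All assignments handled by one addition gate agree on a separator and on two partial sums. If such agreement is rare under some distribution, then many gates are needed.

The difficulty is to find one distribution that works for all gates. Uniform labels fail, because counts concentrate within about $\sqrt M$ of their means. Strongly correlated labels fail, because they make the separator predictable. We construct a distribution under which small sets of labels look uniform, while partial sums are spread over almost their whole range at every scale.

### B. Optimal Message Passing on a Given Model

The following theorem, proved in Appendix A, applies to each model separately. It makes no assumption on the treewidth or on the form of the $\mathbf g_t$.

**Theorem 1.** For every model whose graph is connected and has bounded degree, the smallest circuit for Problem 1(a) has size between $K/(\log K)^c$ and $cK$.

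### C. Worst-Case Complexity

A *path decomposition* of a graph $\Gamma$ is a sequence of nonempty vertex sets, called bags, such that each edge lies in a bag and each vertex lies in a nonempty interval of bags.

**Definition 3 (Sweep exponent).** Let $W(\Gamma)$ be the minimum of $\sum_{\text{bags }Y}N^{|Y|}$ over all path decompositions of $\Gamma$. The sweep exponent $\alpha=\alpha(\tau,N)$ is the infimum of all $a$ such that $W(\Gamma)=O(M^a)$ for $M$-vertex graphs of treewidth at most $\tau$.

Similarly, the *exponent* of a task is the infimum of all $e$ such that, for every $T$, all its instances of treewidth at most $\tau$ have circuits of size $O(M^e)$.

We call the statistic of a family of models *full* if
$$\rho(S)\ge \frac1c\left(\frac{|S|}{|\partial S|+1}\right)^P\quad\text{for all }S. \tag{1}$$
Two examples on connected graphs of bounded degree are verified in Appendix B.

- The *label counts* are the numbers of variables with labels $1,\dots,P$, where $P<N$.
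- For the *cyclic counts*, number the variables in the preorder of a spanning tree. Coordinate $p$ counts the nonzero labels at positions congruent to $p$ modulo $P$.

**Theorem 2.** For all $\tau,P\ge1$ and $N\ge2$, Problems 1(a) and 1(b) both have exponent exactly
$$P+\min\{P,\alpha(\tau,N)\}.$$
The lower bound holds for pairwise models of bounded degree with cyclic counts, and with label counts if $P<N$. Moreover, on every connected model of bounded degree with a full statistic, some entry $\mu(\mathbf l)$ needs at least $M^{P+1}/(\log M)^c$ gates.

The last statement shows that the $O(MR)$ algorithm for chains is optimal up to logarithmic factors. Theorem 2 is proved in Appendix B, and the next theorem in Appendix C.

**Theorem 3.** Let $b_N>1$ solve $3^b(2^b-1)/(2^b+1)=N$, and let
$$a_N=\max\left\{\log_2\frac{1+\sqrt{1+8N}}2,\ \log_3\frac{N+1+\sqrt{(N+1)^2+12N}}2\right\}.$$
Then $\log_3N<a_N\le\alpha(1,N)\le b_N=\log_3N+o(1)$ as $N\to\infty$. For general treewidth,
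$$\left\lfloor\tfrac{\tau+1}2\right\rfloor\log_3N\le\alpha(\tau,N)\le1+(\tau+1)\log_2N.$$

For small $N$ the bounds are as follows.

| $N$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\alpha(1,N)\ge$ | 1.357 | 1.584 | 1.753 | 1.888 | 2 |
| $\alpha(1,N)<$ | 1.373 | 1.62 | 1.80 | 1.95 | 2.08 |

**Corollary 1.** There are no constants $k,\varepsilon>0$ and no function $\phi$ such that Problem 1(b) on trees always has circuits of size $\phi(N,P,T)\,M^kR^{2-\varepsilon}$.

Indeed, take $P>k/\varepsilon$ and $N=3^P$. The exponent is then $2P>k+(2-\varepsilon)P$.

## IV. General Use Cases

### A. Globally Constrained MAP Inference

Suppose that two counts are prescribed. The optimal exponent on chains is 3. On trees it is below $3.373$ for binary labels and below $3.95$ for up to five labels. From six labels on, it is exactly 4.

The upper bound for trees is constructive. Appendix C builds a path decomposition of cost $O(M^{b_N}\log M)$ from centroids and heavy paths. A knapsack table of capacity $C$ can be carried along this decomposition. For $N=2$, this solves the independent set constrained tree knapsack problem in time $O(M^{1.373}C)$, which improves the bound $O(M^{1.585}C)$ of [3].

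### B. Inference with a Fixed Global Term

A circuit for Problem 1(c) need not compute any entry of the table. A linear $\eta$, for example, can be absorbed into $F$. The possible saving is limited by the curvature of $\eta$.

**Definition 4 (Index).** A family of global terms has *index* $q$ if $\eta(\mathbf l)=\lambda h(\mathbf l/M)$, where $\lambda>0$ may depend on the instance and $h$ is a fixed function with two properties:

1. $h$ is twice continuously differentiable near a fixed compact convex set $\Omega$ that contains all points $\mathbf G(\mathbf y)/M$;
2. throughout $\Omega$, the Hessian of $h$ is nonsingular and has $q$ negative eigenvalues.

**Theorem 4.** Let $q\ge1$.

1. On every connected model of bounded degree with a full statistic, Problem 1(c) for a term of index $q$ needs at least $M^{P+1}/(\log M)^c$ gates.
2. For a term of index $q$ with $\Omega\supseteq[0,1]^P$, the exponent of Problem 1(c) is at least $P+\min\{q,\alpha\}$.
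3. If $\eta$ is a fixed nonsingular quadratic form with $q$ negative eigenvalues, the exponent is exactly $P+\min\{q,\alpha\}$.

The proof is in Appendix D.

### C. Loss Augmented Inference

Let $\mathbf G=(TP,FP)$ count the true and false positives for a ground truth with $|\mathbf y^*|\ge1$ positives, and fix $\beta>0$. Margin scaling is Problem 1(c) with $\eta$ equal to the loss. We consider
$$\Delta_{F_\beta}=1-\frac{(1+\beta^2)\,TP}{\beta^2|\mathbf y^*|+TP+FP},\qquad \Delta_{\cap/\cup}=1-\frac{TP}{|\mathbf y^*|+FP}.$$
The bounds of [1] for these losses are $O(M^3)$ on chains and $O(M^5)$ on clique trees.

**Corollary 2.** For both losses, margin scaling has circuits of size $O(M^3)$ on all models of bounded treewidth. On every connected model of bounded degree with $M$ even, some ground truth requires $M^3/(\log M)^c$ gates.

For the upper bound, enumerate the $O(M)$ values of the denominator, a device familiar from F-measure maximisation [7]. For each value, the loss is affine in $TP$ and can be absorbed into $F$. One count remains, and it costs $O(M^2)$ gates by (6) below.

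For the lower bound, treat nonzero labels as positive and let the ground truth alternate along the preorder. Then $(TP,FP)$ are the cyclic counts. After an affine change of coordinates, each loss has the form $1-cx/s$ with $s$ bounded away from zero. Its Hessian has determinant $-c^2/s^4<0$. The index is therefore 1, and Theorem 4 applies.

## V. Related Works

The closest algorithms are those of [1]–[3]. On trees with $N$ labels, the heavy-light recursion of [3] costs $O(M^{\log_2(N+1)}R)$. Theorems 2 and 3 replace this exponent by $\log_3N+o(1)$ and show that the new value is optimal when $R$ is large. The bound (6) is the well-known pair counting argument for tree knapsack; see [8]. The base 3, and the removal of a path that meets every bag, come from the theory of the pathwidth of trees [9].

Our use of weighted parse trees follows Jerrum and Snir [4]. Circuit lower bounds in terms of graph width are known for homomorphism polynomials [10], independent sets [11] and connectivity problems [12]. Razgon [13] showed that read-once branching programs for formulas of treewidth $\tau$ can require size $M^{\Omega(\tau)}$, which is the phenomenon measured by $\alpha$. These works do not determine the cost of an additive global statistic. For one count, quadratic hardness on trees follows from the conjectured hardness of $(\min,+)$ convolution [14], [15]. There $R$ is of order $M$, so the costs $MR$ and $R^2$ cannot be distinguished. The change of variables in Lemma 4 is a discrete form of Minty's argument [16], as used in optimal transport [17].

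Our lower bounds concern circuits, not all algorithms. Methods that branch on the potentials or use cancellation lie outside the model. Examples are sorting for unary potentials [18], Fourier transforms for marginals [19], and fast $(\min,+)$ convolution of integer sequences [20], [21]. On the other hand, the proofs of Theorems 1 and 2 apply unchanged to $(+,\times)$ circuits with positive constants that compute the constrained partition functions.

## VI. Conclusion

Message passing along the best contraction tree is a nearly optimal dynamic program for every connected model of bounded degree. In the worst case, the better of two strategies attains the optimal exponent: merge subtrees, or sweep through the graph. Improving these exponents requires leaving pure dynamic programming. It remains open to find a closed form for $\alpha(\tau,N)$ and an analogue of Theorem 1 for graphs of unbounded degree.

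## Appendix A: Proof of Theorem 1

### Parse trees

A *parse tree* of a gate is obtained by unfolding the circuit below it, keeping both inputs of each addition and one input of each maximum. The sum of its leaves is an affine function of the table entries, with nonnegative integer coefficients. The gate computes the maximum of these functions. Let $\chi(\mathbf y)$ be the 0/1 coefficient vector of $F(\mathbf y)$.

Suppose that an output computes $\max_{\mathbf y\in\mathcal Y}[F(\mathbf y)+\eta(\mathbf G(\mathbf y))]$. For a table entry, $\mathcal Y$ is a level set of $\mathbf G$ and $\eta=0$. Scaling the input to infinity shows that the coefficient vectors of the parse trees have the same convex hull as $\{\chi(\mathbf y):\mathbf y\in\mathcal Y\}$. An integer point in the convex hull of some 0/1 vectors is one of those vectors. Hence every parse tree represents some $\mathbf y\in\mathcal Y$, and every $\mathbf y\in\mathcal Y$ is represented.

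Evaluating the output at a large multiple of $\chi(\mathbf y)$ shows that the largest constant term among the parse trees of $\mathbf y$ is $\eta(\mathbf G(\mathbf y))$. For each $\mathbf y$, *choose* one parse tree with this constant term.

An addition in a parse tree is a *split* if both of its subtrees contain table entries. Each factor contributes exactly one entry, so the splits of a chosen parse tree form a contraction tree.

**Lemma 1.** Consider all assignments whose chosen parse tree uses a given gate as a split. They induce the same parts $S_1,S_2,S_3$ there, and they agree on the separator $X$. If all outputs are table entries, they also agree on $\mathbf G_{S_1}$ and $\mathbf G_{S_2}$.

*Proof.* Take two such parse trees. In the first, replace the subtree at the $i$-th input of the gate by the corresponding subtree of the second. The result is a parse tree of the same output as the first, so it represents an assignment feasible for that output.

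The new subtree must therefore cover the same factors $S_i$. It must be consistent with the remaining factors, so it assigns the same labels to $\partial S_i$. If the output prescribes $\mathbf G$, it must also have the same partial sum. ∎

Distinct splits of one parse tree cover distinct sets of factors, so by the same exchange they are distinct gates. Now draw $\mathbf y$ from any distribution, and let $p_g$ be the probability that its chosen parse tree uses the gate $g$ as a split. Each gate with $p_g>0$ contributes exactly 1 to the following expectation. Hence
$$\text{size}\ \ge\ \mathbb E_{\mathbf y}\sum_{g\text{ a split of }\mathbf y}\frac1{p_g}. \tag{2}$$

### A distribution that is spread at all scales

Order the variables by the preorder of a spanning tree. We use the following observation.

**(I)** The interior of any set $S$ of factors is a union of at most $c(|\partial S|+1)$ intervals in this order.

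Indeed, the depth-first walk can enter or leave the interior only through $\partial S$, and it visits each vertex a bounded number of times.

**Lemma 2.** Let the graph be connected and of bounded degree, and let $L\ge\log_2M$ be an integer. There is a distribution on assignments with the following properties.

1. For every set $X$ of at most $L$ variables and every $\mathbf x$, we have $\Pr[\mathbf y_X=\mathbf x]\le cN^{-|X|}$.
2. For every partition $S_1,S_2,S_3$ of the factors whose separator $X$ has size at most $L$, every $J\subseteq\{1,2,3\}$, and all $\mathbf x$ and $\mathbf a_i$,
$$\Pr\big[\mathbf y_X=\mathbf x,\ \mathbf G_{S_i}=\mathbf a_i\text{ for all }i\in J\big]\le\frac{L^c}{N^{|X|}\prod_{i\in J}\rho(S_i)}. \tag{3}$$

*Proof.* A *site* is a pair $(m,\mathbf v)$ with $\mathbf v\ne0$ such that changing $y_m$ in some assignment changes $\mathbf G$ by $\mathbf v$. We call $\mathbf v$ its *direction*. The directions lie in a fixed finite set. For each site, fix two configurations, *off* and *on*, of the closed neighbourhood of $m$ that differ only at $m$ and realise this change.

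*Construction.* Two sites conflict if their neighbourhoods intersect. Each site has at most $c_0$ conflicts, for some constant integer $c_0\ge1$. List the sites of each direction in preorder. In the steps below, incomplete final pieces are discarded.

- Cut each list into consecutive blocks of $2c_0$ sites. Keep one site from each block so that no two kept sites conflict. This is possible by Haxell's theorem [22]: if a graph of maximum degree at most $c_0$ is partitioned into classes of size at least $2c_0$, then some independent set meets every class.
- Cut each remaining list into consecutive *groups* of $L$ sites.
- Deal the groups of each list cyclically into piles $0,\dots,L$.
- Cut pile $j$ into consecutive *runs* of $2^j$ groups.

Now make the following independent choices. In each group of each run, select one site uniformly. For each run of $2^j$ groups, draw a *counter* $u$ uniformly from $\{0,\dots,2^j\}$. Set the neighbourhoods of its first $u$ selected sites to on, and those of its other selected sites to off. Give all remaining variables uniform labels.

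*Part 1.* Condition on the counters. The regions formed by the neighbourhoods of different groups are disjoint, and their labels are independent. Suppose that one region contains $r$ variables of $X$. The selected neighbourhood meets $X$ with probability at most $r/L$, and it fixes a bounded number of labels. Thus these $r$ variables take prescribed values with probability at most $N^{-r}(1+cr/L)$. Multiplying over the regions and the variables outside them gives at most
$$N^{-|X|}e^{c|X|/L}\le cN^{-|X|}.$$

*Part 2.* Fix a part $S$. Let $n_{\mathbf v}$ be the number of sites of direction $\mathbf v$, before any were discarded, whose variable is interior to $S$. Choose a basis $\mathcal B$ of the span of the directions greedily, in order of decreasing $n_{\mathbf v}$. We claim that
$$\rho(S)\le cL^P\prod_{\mathbf v\in\mathcal B}(n_{\mathbf v}+1). \tag{4}$$

To see this, pass from the zero assignment to $\mathbf y$ one variable at a time. The boundary variables change $\mathbf G_S$ by an integer vector of norm $O(L)$. The interior variables change it by $\sum_{\mathbf v}k_{\mathbf v}\mathbf v$ with integers $0\le k_{\mathbf v}\le n_{\mathbf v}$. Each direction $\mathbf v$ is a combination of basis vectors $\mathbf w$ with $n_{\mathbf w}\ge n_{\mathbf v}$, with coefficients from a fixed finite set of rationals. The $\mathbf w$-coordinate of the sum therefore has $O(n_{\mathbf w}+1)$ possible values. This proves (4).

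For each $\mathbf v\in\mathcal B$, observation (I) gives an interval of interior variables that contains at least $n_{\mathbf v}/(cL)$ sites of direction $\mathbf v$. This interval contains at least $n_{\mathbf v}/(cL^3)-O(1)$ consecutive groups of every pile. Any $2^{j+1}$ consecutive groups of pile $j$ include a whole run, and all the scales needed are present because $2^L\ge M$. So either $n_{\mathbf v}\le cL^3$, or there is a run of direction $\mathbf v$ with at least $n_{\mathbf v}/(cL^3)$ groups, all of whose sites are interior to $S$. In the latter case, mark one such run. Do this for each part $S_i$ with $i\in J$.

Condition on all choices except the marked counters. These counters change only interior variables, so $\mathbf y_X$ is now determined. A counter marked for $S_i$ adds a multiple of its direction to $\mathbf G_{S_i}$ and does not affect the other parts. The directions marked for one part are linearly independent. Hence at most one setting of the marked counters produces the prescribed sums. By (4), this setting has probability at most $L^c/\prod_{i\in J}\rho(S_i)$. Combining this with part 1 gives (3). ∎

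### Completing the proof

The upper bound is Proposition 1. For the lower bound, apply Lemma 2 with $L=\lceil\log_2(KM)\rceil=O(\log K)$. Fix an assignment in the support of the distribution.

Suppose first that one of its splits has $|X|>L$. By Lemma 1 and part 1 of Lemma 2, applied to $L$ variables of $X$, this split has $1/p_g\ge K/c$.

Otherwise, Lemma 1 and (3) with $J=\{1,2\}$ give
$$1/p_g\ge N^{|X|}\rho(S_1)\rho(S_2)/L^c$$
for every split. The splits form a contraction tree, so these terms sum to at least $K/L^c$. The theorem follows from (2). ∎

## Appendix B: Proof of Theorem 2

### Upper bounds

Take an optimal path decomposition, assign each factor to a bag that contains its scope, and add the factors one at a time in the order of their bags. Each separator lies in the current bag $Y$. A graph of treewidth at most $\tau$ has $O(|Y|)$ cliques inside $Y$, and $|Y|\le\log_2W(\Gamma)$. Therefore, for every $\varepsilon>0$,
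$$K=O\big(M^PW(\Gamma)\log W(\Gamma)\big)=O(M^{P+\alpha+\varepsilon}). \tag{5}$$

Alternatively, make a clique tree binary by cloning its nodes, as in [1], and attach each factor at its own leaf. All separators then have size at most $\tau+1$. Each pair of factors is separated into $S_1$ and $S_2$ at exactly one node, so $\sum|S_1||S_2|\le n^2$. Since $\rho(S)=O(|S|^P)$ for nonempty $S$,
$$K=O\Big(\sum(|S_1||S_2|)^P\Big)=O(M^{2P}). \tag{6}$$

### The two example statistics are full

Attach the contribution of each variable to one of its factors. If $|S|/(|\partial S|+1)$ is at most a suitable constant, then (1) is trivial. Otherwise, $S$ has $\Omega(|S|)$ interior variables, and (I) gives an interior interval of length $\Omega(|S|/(|\partial S|+1))$. For either statistic, this interval contains $P$ disjoint sets of proportional size on which the $P$ counts can be varied independently. This gives (1).

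### The central nodes of a contraction tree

Call a node *central* if two of its parts have at least $n/8$ factors and its smallest part has $s\ge1$ factors. For $1\le q\le P$, define
$$Z_q=\min_{\text{trees}}\ \sum_{\text{central nodes}}N^{|X|}s^q.$$

**Lemma 3.** Every model with $n>8$ has $Z_q\ge n/8$. Moreover, for each $\varepsilon>0$, there are arbitrarily large connected graphs of treewidth at most $\tau$ and bounded degree for which, with one factor per edge,
$$Z_q\ge M^{\min\{q,\alpha\}-\varepsilon}.$$

*Proof.* Suppress the root of a contraction tree, so that all internal nodes have degree three. Call an edge *heavy* if each of its sides has at least $n/8$ leaves. Some edge has at least $n/3$ leaves on each side, and every edge between two heavy edges is heavy. So the heavy edges form a nonempty subtree.

If three heavy edges meet, their common node contributes at least $(n/8)^q$, which suffices for both claims. Otherwise the heavy edges form a path. This path gives an ordered partition $B_0,\dots,B_{k+1}$ of the factors with the following properties:

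- each end block has at least $n/8$ factors, and fewer than $n/4$, since it consists of two branches with fewer than $n/8$ each;
- for $1\le i\le k$, some central node has the parts $\bigcup_{j<i}B_j$, $B_i$ and $\bigcup_{j>i}B_j$, and $B_i$ is the smallest of them.

Write $X_i$ for the separator of that node. Since $\sum_{i=1}^k|B_i|>n/2$, the first claim follows.

For the second claim, we first show that graphs of bounded degree suffice in Definition 3. Note that $W$ cannot increase when we pass to a minor. We may assume that a given graph is connected, since joining its components by bridges keeps the treewidth at most $\tau$.

Take a rooted tree decomposition of width at most $\tau$ in which no bag is contained in a neighbour. It has linearly many bags, and adjacent bags share at most $\tau$ vertices. Whenever several children meet their parent in the same set, hang them from a path of new bags equal to that set. The decomposition now has bounded degree.

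Give each bag private copies of its vertices and edges, and join the copies of a vertex in adjacent bags. The new graph is connected, has bounded degree and linear size, and contains the old graph as a minor. Its treewidth is at most $\tau$, because the at most $\tau$ shared vertices of adjacent bags can be replaced by their next copies one at a time.

Thus, for each $\delta>0$, there are arbitrarily large connected graphs $\Gamma_0$ of bounded degree and treewidth at most $\tau$, with $m$ vertices and $W(\Gamma_0)\ge m^{\alpha-\delta}$. Join $\lceil\log^2m\rceil$ copies of $\Gamma_0$ in a row by single edges. We show that this graph has the required property.

Consider the ordered partition obtained from any of its contraction trees. If some $|X_i|$ exceeds $P\log_2M$, that node alone contributes at least $M^P$. Otherwise, only $O(\log M)$ copies meet $\partial B_0\cup\partial B_{k+1}\subseteq X_1\cup X_k$. Every other copy is connected, so its edges lie entirely in one end block or avoid both. The end blocks contain less than half of all edges. Hence some copy has all its edges in $B_1\cup\dots\cup B_k$.

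Let $e_i$ be the number of edges of this copy in $B_i$. For each $i$ with $e_i>0$, take an optimal path decomposition of the graph formed by these edges. Add to each of its bags the vertices of the copy that lie in $X_i$, and concatenate the decompositions. A vertex that occurs in several blocks lies in exactly the separators from its first block to its last. The result is therefore a path decomposition of $\Gamma_0$.

Put $\kappa=\min\{q,\alpha\}$. By Definition 3 and the bound $e_i\le cm$,
$$m^{\alpha-\delta}\le c\sum_iN^{|X_i|}e_i^{\alpha+\delta}\le c\,m^{\alpha+\delta-\kappa}\sum_iN^{|X_i|}|B_i|^q.$$
The last sum is thus at least $m^{\kappa-2\delta}/c$. Since $M=m^{1+o(1)}$, taking $\delta=\varepsilon/3$ completes the proof. ∎

### Lower bounds

Consider a connected model of bounded degree with a full statistic, and apply Lemma 2 with $L=\lceil3P\log_2M\rceil$. At a central node with $|X|\le L$, inequalities (1) and (3) give
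$$\Pr\big[\mathbf y_X=\mathbf x,\ \mathbf G_{S_i}=\mathbf a_i\text{ for }i=1,2,3\big]\le\frac{L^c}{N^{|X|}s^PM^{2P}}. \tag{7}$$
Any split with $|X|>L$ has $p_g\le cM^{-3P}$.

Take the disjoint union of the smallest circuits for the individual entries $\mu(\mathbf l)$. Each gate now serves one target $\mathbf l$, so Lemma 1 fixes all three partial sums. By (2) and (7), the union has size at least $M^{2P}\min\{Z_P,M^P\}/L^c$. There are $O(M^P)$ targets, so one of the circuits has size at least
$$M^P\min\{Z_P,M^P\}/L^c.$$
Both lower bounds now follow from Lemma 3. They also apply to Problem 1(a), because the table contains every entry. ∎

## Appendix C: Proof of Theorem 3

### Upper bound for trees

Let $b=b_N$ and $\gamma=1/(2^b-1)$, so that $(1+2\gamma)3^{-b}=1/N$. For $x_1\ge x_2\ge\dots\ge0$ we have
$$\gamma x_1^b+\sum_{i\ge2}x_i^b\le\gamma\Big(\sum_ix_i\Big)^b. \tag{8}$$
Indeed, by convexity, adding $x_i$ to a sum that is at least $x_i$ increases its $b$-th power by at least $(2^b-1)x_i^b$.

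A *heavy path* starts at a root and always enters a largest child subtree. By (8) and induction, removing it from an $m$-vertex tree leaves components whose sizes satisfy $\sum m_j^b\le\gamma m^b$.

Now root the tree at a centroid. Let $\frac12\ge x_1\ge x_2\ge\dots$ be the relative sizes of its branches, padded with zeros if necessary. Let the path $Q$ consist of the centroid and the heavy paths of the two largest branches. The components left after removing $Q$ satisfy $\sum m_j^b\le\Phi(x)m^b$, where
$$\Phi(x)=\gamma(x_1^b+x_2^b)+\sum_{i\ge3}x_i^b.$$

We claim that $\Phi(x)\le1/N$. The function is convex, so it suffices to check the vertices of the polytope given by $\frac12\ge x_1\ge x_2\ge\dots\ge0$ and $\sum x_i\le1$. A nonzero vertex either has $x_1=\frac12$ or has $k\ge3$ coordinates equal to $1/k$. We use the convexity inequality
$$2\cdot3^b\le2^b+4^b. \tag{9}$$

If $x_1=\frac12$, apply (8) to the remaining coordinates. This gives $\Phi\le2\gamma2^{-b}$, which is at most $(1+2\gamma)3^{-b}$ by (9).

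In the other case, we need $(k-2+2\gamma)/(1+2\gamma)\le(k/3)^b$. This is an equality for $k=3$ and is equivalent to (9) for $k=4$. It follows for larger $k$ because the left side is linear in $k$ and the right side is convex. The claim is proved.

Build a path decomposition by walking along $Q$. At a vertex $v$, list recursively constructed decompositions of the components attached to $v$, with $v$ added to every bag. Then list the bag containing $v$ and its successor on $Q$, if there is one. The cost is at most $N^2|Q|$ plus $N$ times the cost of the components.

By the claim, the sizes of the pieces at recursion depth $i$ satisfy $N^i\sum m_j\le N^i\sum m_j^b\le m^b$. Each depth therefore contributes at most $N^2m^b$. Sizes at least halve at each step, so $W=O(m^b\log m)$. The relation $b_N=\log_3N+o(1)$ follows from the defining equation.

### Lower bound for trees

In an optimal path decomposition of a connected graph $\Gamma$, choose a path $Q$ of $\Gamma$ from a vertex of the first bag to a vertex of the last bag. It meets every bag. If the subgraphs $\Gamma_j$ are vertex-disjoint and avoid $Q$, then
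$$W(\Gamma)\ge N\sum_jW(\Gamma_j). \tag{10}$$
Indeed, a bag with $k_j$ vertices in $\Gamma_j$ costs at least $N\prod_jN^{k_j}\ge N\sum_{j:k_j\ge1}N^{k_j}$, and the nonempty restricted bags decompose each $\Gamma_j$.

Let $w_h$ be the value of $W$ for the complete $d$-ary tree of height $h$. Fix $x\ge d$ with
$$x(x-1)<N\big((d-2)x+d\big). \tag{11}$$
We show by induction that $w_h\ge c_1x^h$ for some fixed $c_1>0$.

Let $u_i$ be the number of subtrees rooted at depth $i$ that meet $Q$. Then $u_0=1$ and $u_i\le2$. Exactly $du_{i-1}-u_i$ maximal complete subtrees avoiding $Q$ are rooted at depth $i$. By (10) and the induction hypothesis,
$$\begin{aligned}
\frac{w_h}{c_1N}&\ge\sum_{i=1}^h(du_{i-1}-u_i)x^{h-i}\\
&=dx^{h-1}-(x-d)\sum_{i=1}^{h-1}u_ix^{h-i-1}-u_h\\
&\ge x^{h-1}\,\frac{(d-2)x+d}{x-1}-2.
\end{aligned}$$
By (11), this is at least $x^h/N$ for all $h$ above a threshold that does not depend on $c_1$. Choose $c_1$ small enough to cover the smaller heights.

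It follows that $\alpha(1,N)\ge\log_dx$. Letting $x$ approach equality in (11), for $d=2$ and for $d=3$, gives $\alpha(1,N)\ge a_N$.

### General treewidth

A graph of treewidth at most $\tau$ has a set of at most $\tau+1$ vertices whose removal leaves components of at most half its size. Recurse on the components and add this set to all their bags. We obtain at most $M$ bags, each of size at most $(\tau+1)(1+\log_2M)$. This proves the upper bound.

For the lower bound, let $k=\lfloor(\tau+1)/2\rfloor$. Replace each vertex of a tree by a $k$-clique, and join adjacent cliques completely. The resulting graph has treewidth at most $2k-1\le\tau$. In each bag of a path decomposition of this graph, keep the tree vertices whose entire clique is present. Every clique of a graph lies in some bag, so this yields a path decomposition of the tree. Hence $\alpha(\tau,N)\ge\alpha(1,N^k)\ge k\log_3N$. ∎

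## Appendix D: Proof of Theorem 4

In a circuit for Problem 1(c), a split still fixes its parts and the labels on its separator. It no longer fixes the partial sums, but it can serve only a limited number of them.

**Lemma 4.** Let $\eta$ have index $q$, and consider a split whose smallest part has $s\ge1$ factors. The assignments whose chosen parse trees use this split have $O(M^Ps^{P-q})$ distinct triples of partial sums.

*Proof.* Renumber the parts so that $S_1$ is the smallest. Take two triples $(\mathbf a_i)$ and $(\mathbf a_i')$ with totals $\mathbf l$ and $\mathbf l'$, and put $\mathbf d_i=\mathbf a_i'-\mathbf a_i$.

Each parse tree consists of three pieces: the two subtrees at the gate, and the remainder. Exchanging the $i$-th pieces of the two trees gives two valid parse trees and preserves the sum of the constant terms. The constant term of any parse tree is at most the corresponding value of $\eta$, with equality for chosen trees. Therefore
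$$\eta(\mathbf l+\mathbf d_i)+\eta(\mathbf l'-\mathbf d_i)\ge\eta(\mathbf l)+\eta(\mathbf l'). \tag{12}$$
All four arguments are attainable, so their convex hull lies in $M\Omega$.

Let $\sigma>0$ be a lower bound on the absolute values of the eigenvalues of $\nabla^2h$ on $\Omega$. Classify the triples by the grid cubes of side $\varepsilon_0M$ that contain $\mathbf a_1,\mathbf a_2,\mathbf a_3$, for a small constant $\varepsilon_0$. There are $O(1)$ classes, so we may restrict attention to one of them. Let $A=\nabla^2h(\mathbf l_0/M)$, where $\mathbf l_0$ is the total of some triple in the class. By uniform continuity, $\nabla^2h$ is within $\sigma/2$ of $A$ in operator norm on all the rescaled convex hulls that arise from this class.

*Counting the pairs $(\mathbf a_1+\mathbf a_2,\mathbf a_3)$.* Put $\mathbf u=\mathbf d_1+\mathbf d_2$ and $\mathbf w=\mathbf d_3$. For $i=3$, inequality (12) says that the mixed second difference of $\eta$ in the directions $\mathbf u,\mathbf w$ is nonpositive. Writing it as an integral of the Hessian gives
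$$(A\mathbf u)^\top\mathbf w\le\tfrac\sigma2\|\mathbf u\|\|\mathbf w\|\le\tfrac12\|A\mathbf u\|\|\mathbf w\|.$$
Consequently,
$$\|\mathbf w-A\mathbf u\|^2\ge\tfrac12\big(\|\mathbf w\|^2+\|A\mathbf u\|^2\big).$$
The vectors $\mathbf u,\mathbf w$ are integral. So distinct pairs give points $\mathbf a_3-A(\mathbf a_1+\mathbf a_2)$ that are at least a constant distance apart. These points lie in a ball of radius $O(M)$ in $\mathbb R^P$. Hence there are $O(M^P)$ pairs.

*Counting the values of $\mathbf a_1$ for one pair.* Now $\mathbf l=\mathbf l'$, and (12) with $i=1$ gives
$$\mathbf d_1^\top A\mathbf d_1\ge-\tfrac\sigma2\|\mathbf d_1\|^2.$$
Let $\pi$ be the orthogonal projection onto the positive eigenspace of $A$. The negative eigenvalues are at most $-\sigma$, so this inequality implies $\|\mathbf d_1\|\le c\|\pi\mathbf d_1\|$. Thus distinct values of $\mathbf a_1$ have projections at least a constant distance apart. The projections lie in a ball of radius $O(s)$ and dimension $P-q$. There are therefore $O(s^{P-q})$ values. ∎

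### Lower bounds

Use the distribution in (7). Summing (7) over the triples allowed by Lemma 4, a central split with $|X|\le L$ satisfies
$$1/p_g\ge N^{|X|}s^qM^P/L^c.$$
A split with $|X|>L$ again has $p_g\le cM^{-3P}$. By (2), the circuit has size at least
$$M^P\min\{Z_q,M^P\}/L^c.$$
Statement 1 follows from the first part of Lemma 3. Statement 2 and the lower bound in statement 3 follow from its second part, with cyclic counts.

### Upper bound for quadratic forms

The case $q=P$ follows from Theorem 2, so let $q<P$. The form is positive definite on some subspace of dimension $P-q$. This is an open condition, so the subspace can be chosen rational. After a unimodular change of coordinates, which changes $T$ by a constant factor, we can write $\mathbf l=(\mathbf u,\mathbf z)\in\mathbb Z^{P-q}\times\mathbb Z^q$ with
$$\eta(\mathbf u',\mathbf z)\ge\eta(\mathbf u,\mathbf z)+\nabla_{\mathbf u}\eta(\mathbf u,\mathbf z)^\top(\mathbf u'-\mathbf u)+\sigma\|\mathbf u'-\mathbf u\|^2$$
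for some $\sigma>0$.

Nonzero integer vectors have norm at least 1. Hence, whenever $\theta$ is within distance $\sigma$ of $\nabla_{\mathbf u}\eta(\mathbf u,\mathbf z)$, the point $\mathbf u$ minimises $\eta(\mathbf u',\mathbf z)-\theta^\top\mathbf u'$ over integer $\mathbf u'$. For any $\theta$, denote this minimum by $\varphi_\theta(\mathbf z)$.

The gradients at attainable points have norm $O(M)$, so they have a $\sigma$-net $\Theta$ of size $O(M^{P-q})$. At every attainable point,
$$\eta(\mathbf u,\mathbf z)=\max_{\theta\in\Theta}\big[\theta^\top\mathbf u+\varphi_\theta(\mathbf z)\big].$$
For each $\theta\in\Theta$, absorb the linear term into $F$, compute the table for the $q$ statistics $\mathbf z$, and add the constants $\varphi_\theta(\mathbf z)$. Then take the overall maximum. By Theorem 2, the total size is $O(M^{P+\min\{q,\alpha\}+\varepsilon})$ for every $\varepsilon>0$. ∎
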